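\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\wsec}{w_{\mathrm{sec}}}
\newcommand{\E}{\mathbb{E}}

\title{Poll-and-Banish: Coordination Strategies for the Faithful in
The Traitors with a Secret Ballot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{The Traitors}, \(m\) Traitors hide among \(n\) players, and the
Faithful try to vote them out. Knight's Vote-Left protocol deters collusion by
making every deviating vote visible. We ask what this visibility is worth.
Suppose that the ballot is secret, that the Faithful cannot communicate, and
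that the Traitors act as one team. Vote-Left then loses with certainty, and
random voting fails once \((m-1)!\) is much larger than \(n\). We give a
protocol that nevertheless holds the Traitors' winning probability within a
factor \(1+O((m/\sqrt n)^{1/13})\) of its value under uniformly random
elimination, which no protocol can improve on. Secrecy is therefore
asymptotically free when \(m=o(\sqrt n)\). We then take away chance as well. A
protocol that uses neither private coins nor ties cannot win for more than
half of the possible sets of Traitors. For sufficiently large \(n\) and
\(m\leq\sqrt n\,e^{-4\sqrt{\log n}}\), however, some such protocol wins for at
least one set in twenty, whatever the Traitors do. Both protocols are
non-explicit and are designed for large games. Their guarantees are worst-case
bounds for the Faithful as a side, and we make no equilibrium claim.
\end{abstract}

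\section{Introduction}

In a social deduction game a few players who know one another hide among many
who do not. \emph{The Traitors}, a televised form of Mafia, is a simple
example. Each day the players banish one of their number by a vote, and each
night the Traitors murder one of the Faithful. The Faithful must banish every
Traitor before they lose their majority.

Braverman, Etesami and Mossel \cite{braverman2008} proved that, against a
mafia playing as a team, the majority can do no better than to eliminate a
uniformly random player each day. With \(n\) players the two sides are then
balanced when the mafia has size of order \(\sqrt n\); see also Yao
\cite{yao2008}. Migda\l{} \cite{migdal2010} computed the winning probability
exactly. The random choice in \cite{braverman2008}, and in the later work of
Wang \cite{wang2024}, is made by adding up numbers that all players announce
at the same moment. Knight \cite{knight2026} observed that the show offers no
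such opportunity, and replaced it with Vote-Left. Everyone votes for the next
player in a cycle, the tie-break makes the random choice, and anyone seen to
vote otherwise is banished. Outside the last rounds this deters Traitors who
care about their own survival.

Each of these protocols relies on the Faithful seeing what the other players
have done. This raises a question that we have not found in the literature:
how much do the Faithful lose if the ballot is secret? They then have no joint
draw, no means of detecting a deviation, and nothing to coordinate on except
the list of players who have left the game. The Traitors have a hand in every
entry of that list.

We show that, against \(o(\sqrt n)\) Traitors, the Faithful lose almost
nothing. In outline, they proceed as follows:
\begin{enumerate}[itemsep=1pt,topsep=4pt]
\item for a few days, choose between two agreed players by private coin
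tosses, and record which of the two is banished;
\item look up this record in an agreed table, banish the batch of players
listed there, and return to the first step;
\item once a single Traitor remains, or the game has become too small or the
Traitors too numerous, vote at random.
\end{enumerate}
A small group of Traitors can hardly bias the record. A large group can bias
it, but almost every batch in the table contains nearly its fair share of a
large group.

\subsection*{Contributions and outline}

We prove three results. First, the protocol above, which we call
Poll-and-Banish, holds \(m\) Traitors to within a factor
\(1+O((m/\sqrt n)^{1/13})\) of their winning probability under uniform
elimination (Theorem~\ref{thm:secret}). It also leaves the Faithful a winning
probability bounded away from zero whenever \(m/\sqrt n\) is bounded
(Proposition~\ref{prop:critical}), so the critical number of Traitors is still
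of order \(\sqrt n\) (Section~\ref{sec:polls}). Second, a protocol that uses
neither coins nor ties wins with probability at most \(1/2\), where the only
remaining randomness is the assignment of roles
(Proposition~\ref{prop:half}). Third, for large \(n\) and
\(m\leq\sqrt n\,e^{-4\sqrt{\log n}}\), this bound is attained up to a factor
of ten (Theorem~\ref{thm:chancefree}; Section~\ref{sec:chancefree}). By
comparison, banishing the players in a fixed order wins with probability at
most \(2^{-m}\). Two counting arguments are deferred to the appendices.

Several ingredients come from elsewhere. A poll is the majority coin studied
by Ben-Or and Linial \cite{benor1985}, and a sequence of polls is a weak
random source in the sense of Santha and Vazirani \cite{santha1986}. Feeding
such a source to a table with few bad entries is a standard use of samplers
\cite{zuckerman1997}. In Section~\ref{sec:chancefree} we repeatedly banish a
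smallest class of players, which adapts Feige's lightest-bin rule
\cite{feige1999}. We separate the last Traitors by the linear independence
construction that Ellis, Ivan and Leader \cite{ellis2024} used for a Tur\'an
problem. Letting the identities of banished Traitors stand in for a random
seed is in the spirit of Goldreich and Wigderson \cite{goldreich2002}, who
take an algorithm's randomness from its input. The difficulty here is that the
Traitors know this seed from the start, and can plan their murders around it.

\section{Model}\label{sec:model}

We use the game \(\mathrm{TG}(n,m)\) of \cite{knight2026}, with
\(n>2m\geq2\). The players are numbered \(1,\dots,n\), and the set \(T\) of
Traitors is a uniformly random set of \(m\) of them. The Traitors know \(T\).
Each day the survivors vote simultaneously, each for another survivor. A
player with the most votes is banished, a tie being settled uniformly at
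random, and that player's role is announced. Each night the Traitors murder a
Faithful player. The Faithful win when no Traitor is left, and the Traitors
win on reaching \emph{parity}, that is, at least half of the survivors. The
\emph{state} on a given morning is \((s,j)\), the numbers of survivors and of
surviving Traitors, and it is public. Logarithms are natural. We depart from
\cite{knight2026} in two ways.

\begin{assumption}[Secret ballot]\label{ass:secret}
The public history consists only of the banished players, with their roles,
and the murdered players, in order. The Faithful see no votes or tallies, and
have no other communication or shared randomness.
\end{assumption}

A \emph{protocol} is agreed before the roles are assigned. It tells each
Faithful player how to vote, given the public history and their own private
coin tosses.

\begin{assumption}[Worst-case Traitors]\label{ass:team}
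The Traitors know the protocol and act jointly to maximise the probability
that their side wins. They may be shown all votes cast on earlier days.
\end{assumption}

We write \(\wsec(n,m)\) for the infimum, over protocols, of the resulting
Traitor win probability. This is a team max-min value of the kind that
Carminati et al.\ \cite{carminati2023} propose for hidden-role games.

\begin{remark}[Naming a player]\label{rem:name}
A protocol \emph{names} a player if it tells every other survivor to vote for
them; the named player votes for the first other survivor. The named player
receives at least \(s-j-1\) votes and anyone else at most \(j+1\). In Knight's
main game, \(s>2j+2\), a named player is therefore banished whatever the
Traitors do.
\end{remark}

\subsection{Baseline winning probability}

Let \(w(s,j)\) be the Traitor win probability when each banishment is uniform
\cite{migdal2010,knight2026}. Thus \(w(s,0)=0\), \(w(s,j)=1\) for
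\(1\leq s\leq2j\), and otherwise
\begin{equation}\label{eq:migdal}
w(s,j)=\frac{s-j}{s}\,w(s-2,j)+\frac js\,w(s-2,j-1).
\end{equation}
Write \(a(s)=w(s,1)\), so that \(a(1)=a(2)=1\) and \(a(s)=(1-1/s)\,a(s-2)\).
Since \((1-1/s)^2\geq1-2/s\),
\begin{equation}\label{eq:a}
s\,a(s)^2\geq(s-2)\,a(s-2)^2\geq1\qquad(s\geq3).
\end{equation}
We follow the game through the two quantities
\[
\Phi_1(s,j)=j\,a(s),\qquad \Phi_2(s,j)=\frac{j(j-1)}{s}.
\]
The second is the martingale of \cite{braverman2008}, and the first inequality
below is the imitation argument of that paper.

\begin{proposition}[Baseline bounds]\label{prop:baseline}
The probability \(w(n,m)\) is non-decreasing in \(m\), and
\[
\wsec(n,m)\geq w(n,m)\geq m\,a(n)-\frac{2m(m-1)}{n}.
\]
\end{proposition}

\begin{proof}
Let each Traitor vote as the protocol tells a Faithful player to, and let the
murders be uniform. A record of coins, votes, banishments and murders then has
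the same likelihood for every \(T\) consistent with it. Each banished player
is therefore a Traitor with conditional probability \(j/s\), and the Traitors
win with probability \(w(n,m)\).

In the chain described by~\eqref{eq:migdal}, one round multiplies the
expectation of \(j\) by \(1-1/s\) and that of \(j(j-1)\) by \(1-2/s\). Hence
\(\Phi_1-2\Phi_2\) is a martingale. It is zero when \(j=0\), and at most
\(j-(j-1)=1\) when \(s\leq2j\), which gives the second inequality. Finally,
two copies of the chain with the same \(s\), driven by the same uniform random
variables, keep their values of \(j\) in order. This gives monotonicity.
\end{proof}

Neither of the voting rules compared in \cite{knight2026} comes near this
baseline for general \(m\).

\begin{observation}[Vote-Left and random voting]\label{obs:collapse}
Under Assumptions~\ref{ass:secret} and~\ref{ass:team}: (i)~if every Faithful
player always votes for the next survivor in the cyclic order, the Traitors
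win with certainty; (ii)~if the Faithful always vote independently and
uniformly, they win with probability at most \(n/(2(m-1)!)\).
\end{observation}

For (i), each day one Traitor moves their vote to a Faithful player other than
their prescribed target, and that player is banished with two votes. For (ii),
the Traitors all vote for one Faithful player. The first Traitor to be
banished must then receive at least \(m\) Faithful votes. For a given Traitor
and day this has probability at most
\(\binom{s-m}{m}(s-1)^{-m}\leq1/m!\), and there are fewer than \(n/2\) days.

\section{Polls and batches}\label{sec:polls}

\subsection{Strategy profile}

For a given number \(s\) of survivors, put
\[
b=\lceil s^{11/12}\rceil,\qquad p=b/s,\qquad r=\lceil\log^2s\rceil .
\]
The Faithful will spend \(r\) days choosing a batch of \(b\) players from the
following table.

\begin{lemma}[Table of batches]\label{lemma:table}
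For every sufficiently large \(s\) there are sets
\(B_\omega\subseteq\{1,\dots,s\}\) of size \(b\), one for each word
\(\omega\in\{0,1\}^r\), such that for every \(U\subseteq\{1,\dots,s\}\):
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item if \(|U|\in\{1,2\}\), the proportion of words with
\(B_\omega\cap U=\emptyset\) is at most \((1-p)^{|U|}+p^2\);
\item if \(|U|\geq s^{0.3}\), fewer than \(s\) words have
\(|B_\omega\cap U|<(1-p)\,p\,|U|\).
\end{enumerate}
\end{lemma}

A random table has both properties, as we check in Appendix~\ref{app:table}.
One table for each large \(s\) is fixed in advance, and the Traitors know it.

\begin{definition}[Poll-and-Banish]\label{def:poll}
In a \emph{poll}, the first two survivors vote for each other, and every other
survivor votes for one of the two according to a fresh private fair coin. The
result is \(0\) if the first survivor is banished and \(1\) otherwise. A
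\emph{phase} begun in state \((s,j)\) relabels the survivors \(1,\dots,s\) in
order, and lasts \(r+b\) days:
\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item The first \(r\) days are polls, whose results form a word \(\omega\).
\item On each of the next \(b\) days the protocol names the first surviving
member of \(B_\omega\), or the first survivor if there is none.
\end{itemize}
\emph{Poll-and-Banish} with parameters \(H\geq1\) and \(s_*\) plays one phase
after another, provided that \(s>s_*\) and \(2\leq j\leq H\sqrt s\) when the
phase is due to begin. The first time this fails, the Faithful \emph{switch}
to independent uniform voting for the rest of the game.
\end{definition}

\subsection{Phase analysis}

A phase begun with \(s\) survivors ends with \(s'=s-2(r+b)\). If the last
Traitor is banished during a phase, we imagine it completed with arbitrary
murders, so that \(\omega\) and \(s'\) are always defined.

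\begin{lemma}[Progress in one phase]\label{lemma:phase}
There is an absolute constant \(C_0\) such that the following holds for every
\(H\geq1\) and all \(s\) sufficiently large in terms of \(H\). Suppose that a
phase begins in state \((s,j)\) with \(2\leq j\leq H\sqrt s\). Then, whatever
the Traitors do, they do not reach parity during the phase, and the state
\((s',j')\) at its end satisfies
\[
\E\,\Phi_i(s',j')\leq(1+C_0p^2)\,\Phi_i(s,j)\qquad(i=1,2).
\]
The expectation is conditional on \(T\) and on all earlier play.
\end{lemma}

\begin{proof}
For large \(s\) we have \(s'\geq s/2>2j+2\). So there is no parity, and by
Remark~\ref{rem:name} no member of \(B_\omega\) survives the phase.

Consider one poll, and condition on everything before it. Let \(N\geq s/2\) be
the number of Faithful who toss a coin, and let \(\Delta\) be their votes for
the first candidate less their votes for the second. One candidate receives at
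least \(N/2>j\) votes, so no third player is banished. At most \(j+2\leq2j\)
votes are not coin tosses. The result is therefore \(0\) if \(\Delta>2j\) and
\(1\) if \(\Delta<-2j\), and each result has probability at least
\(q=\Pr(\Delta>2j)\).

We bound \(q\) in two ways. Since \(2j\leq3H\sqrt N\), the central limit
theorem gives \(q\geq\kappa\) for some \(\kappa=\kappa(H)>0\). Also,
\(\Delta\) takes at most \(2j+1\) values in \([-2j,2j]\), each with
probability at most \(N^{-1/2}\), so \(q\geq1/2-2j/\sqrt s\). Over the \(r\)
polls it follows that
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item no word has probability greater than \((1-\kappa)^r\);
\item the law of \(\omega\) is within \(2rj/\sqrt s\) of uniform in total
variation.
\end{enumerate}

\emph{Case 1 (\(j<s^{0.3}\)).} The distance in (ii) is at most
\(2rs^{-0.2}\leq s^{-1/6}\leq p^2\). By Lemma~\ref{lemma:table}(a), a given
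Traitor avoids \(B_\omega\) with probability at most \(1-p+2p^2\), and a given
pair of Traitors with probability at most \((1-p)^2+2p^2\).

\emph{Case 2 (\(j\geq s^{0.3}\)).} Put \(\theta=1-p+p^2\). By (i) and
Lemma~\ref{lemma:table}(b), we have \(j'\leq\theta j\) except with probability
at most \(s(1-\kappa)^r\leq p^2\). When \(j'\leq\theta j\) we also have
\(j'(j'-1)\leq\theta^2j(j-1)\).

In both cases
\[
\E\,j'\leq(1-p+2p^2)\,j,\qquad \E\,j'(j'-1)\leq(1-2p+4p^2)\,j(j-1).
\]
Since \(r/s\leq p^2\), we have \(s/s'=1+2p+O(p^2)\), and by~\eqref{eq:a},
\(a(s')/a(s)\leq\sqrt{s/s'}=1+p+O(p^2)\). The terms of order \(p\) cancel in
each product, and the remaining constants are absolute.
\end{proof}

These errors have a small sum. The numbers of survivors at which phases can
begin are determined by \(n\), and each phase satisfies
\[
(s')^{-1/12}-s^{-1/12}\geq s^{-1/12}\bigl((1-2p)^{-1/12}-1\bigr)
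\geq s^{-1/12}\,p/6\geq p^2/12 .
\]
The sum of \(p^2\) over all phases that can begin with \(s>s_*\) is thus at
most \(12(s_*/2)^{-1/12}\). Let \((S,J)\) be the state at the switch, with
\(J=0\) if the Faithful have already won. Applying Lemma~\ref{lemma:phase}
phase by phase to the process stopped at the switch gives
\begin{equation}\label{eq:switch}
\E\,\Phi_i(S,J)\leq\bigl(1+C_1s_*^{-1/12}\bigr)\,\Phi_i(n,m)
\leq2\,\Phi_i(n,m)\qquad(i=1,2),
\end{equation}
where \(C_1\) is absolute and \(s_*\) is sufficiently large in terms of \(H\).

\subsection{Winning probability under a secret ballot}

Random voting is exactly optimal against one Traitor, who has nobody to
collude with \cite{knight2026}. Indeed, by symmetry that Traitor's chance of
banishment does not depend on their own vote, and it is \(1/s\) if they vote
uniformly. A switch in state \((S,1)\) therefore leaves the Traitor a winning
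probability of \(a(S)\).

\begin{theorem}[Cost of a secret ballot]\label{thm:secret}
There is an absolute constant \(C\) such that, for all \(n>2m\geq2\),
\[
w(n,m)\leq\wsec(n,m)\leq
\Bigl(1+C\,(m/\sqrt n)^{1/13}\Bigr)\,w(n,m).
\]
In particular, \(\wsec(n,m)/w(n,m)\to1\) as \(m/\sqrt n\to0\).
\end{theorem}

\begin{proof}
The lower bound is in Proposition~\ref{prop:baseline}. Put \(\eta=m/\sqrt n\),
and let \(\eta_0\leq1/4\) be a sufficiently small absolute constant.

\emph{Case 1 (\(\eta\leq\eta_0\)).} Use Poll-and-Banish with \(H=1\) and
\(s_*=\eta^{-12/13}\). If \(J\geq2\), then either \(S\leq s_*\) or
\(J>\sqrt S\), and in both cases \(\Phi_2(S,J)\geq2/s_*\). For every value of
\(J\), the Traitors therefore win from the switch with probability at most
\(\Phi_1(S,J)+(s_*/2)\,\Phi_2(S,J)\). By~\eqref{eq:switch}, and since
\(m\,a(n)\geq\eta\) by~\eqref{eq:a},
\[
\wsec(n,m)\leq\bigl(1+C_1s_*^{-1/12}\bigr)\,m\,a(n)+s_*\eta^2
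\leq\bigl(1+(C_1+1)\,\eta^{1/13}\bigr)\,m\,a(n).
\]
Proposition~\ref{prop:baseline} gives \(w(n,m)\geq(1-2\eta)\,m\,a(n)\), and
the bound follows.

\emph{Case 2 (\(\eta>\eta_0\)).} By Proposition~\ref{prop:baseline},
\(w(n,m)\geq w(n,\lceil\eta_0\sqrt n\rceil)\geq\eta_0(1-2\eta_0)\). For a
large enough \(C\) the claimed upper bound then exceeds one.
\end{proof}

When \(m\) is a large multiple of \(\sqrt n\), the Traitors can decide most of
the polls. They cannot decide all of them, and this is enough.

\begin{proposition}[The critical range]\label{prop:critical}
For every \(\eta>0\) there is \(c>0\) such that \(\wsec(n,m)\leq1-c\) whenever
\(n>2m\) and \(m\leq\eta\sqrt n\).
\end{proposition}

\begin{proof}
Take \(H=2\eta+1\), and \(s_*\) large enough for~\eqref{eq:switch}. By
Markov's inequality, \(\Phi_2(S,J)\leq4\eta^2\) with probability at least
\(1/2\). In that event \(J\leq H\sqrt S\), so the switch took place because
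\(J\leq1\) or \(S\leq s_*\). Also \(S>2J\), by Lemma~\ref{lemma:phase}. If
\(J=1\) the Faithful win with probability \(1-a(S)\geq1/4\). If
\(S\leq s_*\), then with probability at least \(s_*^{-s_*^2}\) every Faithful
player votes for the first surviving Traitor on every remaining day, and the
Faithful win.
\end{proof}

In the other direction, \(w(n,m)\to1\) as \(m/\sqrt n\to\infty\)
\cite{braverman2008}. The critical number of Traitors under a secret ballot is
therefore of order \(\sqrt n\).

\section{Voting without chance}\label{sec:chancefree}

Vote-Left takes its randomness from the tie-break, and the polls take theirs
from private coins. We now ask what the Faithful can do with neither.

\begin{definition}[Chance-free protocol]
A protocol is \emph{chance-free} if it prescribes a vote for every survivor as
a function of the public history, and the prescribed votes never produce a tie
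for first place.
\end{definition}

The Traitors can now compute the consequences of every sequence of murders
before the game begins. Suppose, for example, that the protocol always names
the first survivor, and that the Traitors comply and always murder the last
Faithful. If the Faithful win, any surviving player comes after all those
banished and before all those murdered. The banished players then form an
initial segment of length less than \(n/2\), and \(T\) lies in such a segment
with probability at most \(2^{-m}\). No chance-free protocol avoids a
substantial loss.

\begin{proposition}[At most one half]\label{prop:half}
For all \(n>2m\geq2\) and every chance-free protocol, the Traitors can force a
win for at least half of the sets \(T\).
\end{proposition}

\begin{proof}
Let the Traitors cast their prescribed votes, so that each banishment is
determined by the public history. Fix a set \(Z\) of \(m-1\) players, and call
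\(x\notin Z\) \emph{lucky} if some sequence of murders wins for
\(T=Z\cup\{x\}\).

Construct one public history as follows. A banished player is announced as a
Traitor exactly when they belong to \(Z\). Each night a survivor outside \(Z\)
is murdered, a lucky one if possible. Stop when the survivors in \(Z\),
together with one further Traitor, would have parity. Before the last removal
at least three survivors lay outside \(Z\), so some \(x\notin Z\) survives to
the end. For every such \(x\) this history is a win for \(Z\cup\{x\}\), so
\(x\) is lucky. A lucky victim was thus available every night.

If there were \(d\) nights, at least \(d+1\) players are lucky. Every unlucky
player outside \(Z\) was banished, so there are at most \(d+1\) of them.
Averaging over \(Z\) completes the proof.
\end{proof}

We show that the remaining loss need not grow with \(m\). For the rest of this
section \(n\) is large, and
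\[
\Lambda=e^{\sqrt{\log n}},\qquad 3\leq m\leq\sqrt n/\Lambda^4,\qquad
t=\lceil\sqrt{\log n}\,\rceil,\qquad M=\lceil m\Lambda\rceil,\qquad
K=\lceil\log^2n\rceil .
\]
All estimates are uniform in \(m\). Note that \(\Lambda\) grows faster than
every power of \(\log n\).

\subsection{Classes, vectors and marks}

The protocol is built from a public \emph{design}. We draw the design at
random in order to show that a suitable one exists, and then fix it. All of
the following choices are independent:
\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item each player is placed in one of \(M\) classes, uniformly;
\item each player is given a uniform vector in \(\mathbb F_2^{m+t}\);
\item each set \(A\) of at most \(m\) players is given a Poisson number of
\emph{marks}, with mean \(\delta\,2^{|A|}/3^m\), where \(\delta=4.725\).
\end{itemize}
The total number of marks on the subsets of any set of \(m\) players is
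Poisson with mean \(\delta\). The classes and vectors will serve to find all
but two of the Traitors. To find those two, the Faithful bet that the subsets
of \(T\) carry at most one mark between them.

For a set \(Z\) of \(m-2\) or \(m-1\) players, \(z\in Z\) and \(x\notin Z\),
count the marks on the sets \(A\) with
\begin{equation}\label{eq:marks}
\{x,z\}\subseteq A\subseteq Z\cup\{x\}.
\end{equation}
Let \(N(Z,z)\) be the set of \(x\notin Z\) for which this count is at least
one, if \(|Z|=m-2\), or at least two, if \(|Z|=m-1\). The count is Poisson
with mean \(4\delta\,3^{|Z|-1-m}\), which is \(0.7\) or \(2.1\) respectively.
Since \(1-e^{-0.7}>0.503\) and \(1-3.1e^{-2.1}>0.62\),
\begin{equation}\label{eq:cleared}
\Pr\bigl(x\in N(Z,z)\bigr)>0.503 .
\end{equation}

\begin{observation}[Marks locate a Traitor]\label{obs:marks}
If the subsets of \(T\) carry at most one mark in total, \(Z\subseteq T\) has
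size \(m-2\) or \(m-1\), and \(z\in Z\), then some member of \(T\setminus Z\)
lies outside \(N(Z,z)\).
\end{observation}

For \(|Z|=m-1\) this is immediate. If \(T\setminus Z=\{x,y\}\) and both lie in
\(N(Z,z)\), then one marked subset of \(T\) contains \(x\) but not \(y\), and
another contains \(y\) but not \(x\).

Once \(Z\) has been banished, the Faithful can thus find another Traitor by
banishing everyone outside \(N(Z,z)\). They have time to do so if \(N(Z,z)\)
contains safely more than half of the survivors. The Traitors know this, and
can spend the whole game murdering members of \(N(Z,z)\). The protocol answers
by banishing \(z\) as soon as that set begins to thin out.

\begin{definition}[Suspects]\label{def:suspect}
Let \(X\) be the set of survivors and \(D\) the set of banished Traitors. A
\emph{test} at \((X,D)\) is a pair \((Z,z)\) with
\(D\subseteq Z\subseteq D\cup X\), \(|Z|\in\{m-2,m-1\}\) and
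\(z\in Z\cap X\). It is \emph{weak} if \(|N(Z,z)\cap X|<0.502\,|X|\). A player
\(z\) is a \emph{suspect} if some test \((Z,z)\) is weak.
\end{definition}

The suspects are determined by the design and the public history. Call \(T\)
\emph{good} for the design if:
\begin{enumerate}[label=(G\arabic*),itemsep=1pt,topsep=2pt]
\item no class contains more than \(t\) members of \(T\);
\item the vectors of the \(m\) members of \(T\) are linearly independent;
\item the subsets of \(T\) carry at most one mark in total;
\item there is no suspect on the first morning, and for every set \(X\) with
\(j=|X\cap T|\geq1\) and \(|X|\geq\Lambda j\) there are at most \(Kj\)
suspects at \((X,T\setminus X)\).
\end{enumerate}
Condition (G4) covers every such set \(X\), however the Traitors arrive at it.

\begin{lemma}[Good sets]\label{lemma:good}
For large \(n\) there is a design for which at least one twentieth of the sets
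\(T\) are good.
\end{lemma}

\begin{proof}
Fix \(T\). Condition (G1) fails with probability at most
\(\binom m{t+1}M^{-t}\leq m\Lambda^{-t}\leq m/n\), and (G2) with probability
at most \(\sum_{i=0}^{m-1}2^{i-m-t}<2^{-t}\). Appendix~\ref{app:suspects}
shows that (G4) fails with probability \(o(1)\). Condition (G3) holds with
probability \((1+\delta)e^{-\delta}>0.0507\). So \(T\) is good with
probability greater than \(1/20\), and averaging over \(T\) gives the design.
\end{proof}

\subsection{Strategy profile}

The protocol works through a sequence of batches. It names the first surviving
member of the current batch, and moves to the next batch when there is none.
To \emph{sweep} a partition of the survivors is to take a class with the
fewest survivors as the next batch, discard that class once it is empty, and
repeat until two classes remain. Empty classes are allowed, and a fixed order
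decides between classes of equal size.

\begin{definition}[Sweep-and-Audit]\label{def:sweep}
The batches are chosen in four stages.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Sweep the \(M\) classes of the design.
\item Let \(W\) be the span of the vectors of the Traitors banished so far.
Partition the survivors by the coset of \(W\) that contains their vector, and
sweep this partition.
\item On the first morning with exactly two Traitors, abandon the earlier
stages. Let \(Z\) be the set of banished Traitors and \(z\) the last of them.
The batch is the set of survivors outside \(N(Z,z)\).
\item On the first morning with exactly one Traitor, abandon that batch and
form a new one in the same way, with the new \(Z\) and \(z\).
\end{enumerate}
The batches are interrupted by \emph{audits}. Put \(\gamma=10^{-4}\). The
first morning is a \emph{checkpoint}, and after a checkpoint with \(s\)
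survivors the next is the first morning with at most \((1-\gamma)s\). At each
checkpoint the protocol lists the suspects. While anyone on the latest list
survives, it names the first such player in place of a member of the batch. If
these rules name nobody, it names the first survivor.
\end{definition}

Sweep-and-Audit names a player every day, so it is chance-free.

\subsection{Winning probability without chance}

\begin{lemma}[Enough survivors]\label{lemma:survivors}
Let \(n\) be large and \(T\) good. Under Sweep-and-Audit, whatever the
Traitors do, the state satisfies \(s\geq\Lambda j\) on every morning until the
Faithful have won.
\end{lemma}

\begin{proof}
We argue by induction, assuming the inequality on all earlier mornings. Every
player named so far has then been banished, by Remark~\ref{rem:name}.

\emph{Step 1 (the batches do not run out).} Two surviving Traitors whose
vectors lay in one coset of \(W\) would contradict (G2). So stage~3 begins no
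later than the end of stage~2. By Observation~\ref{obs:marks} the batch of
stage~3 contains a Traitor, so stage~4 begins no later than its end. The batch
of stage~4 contains the last Traitor. Every day so far has therefore been
spent on a batch or on an audit.

\emph{Step 2 (audits are short).} By (G4), an audit begun with \(s\) survivors
lasts at most \(Ks/\Lambda\) days. It removes fewer than \(\gamma s\) players,
so it ends before the next checkpoint. There are at most
\(1+\gamma^{-1}\log n\) checkpoints. Writing \(s_d\) for the number of
survivors on day \(d\), we obtain
\begin{equation}\label{eq:audits}
\sum_{\text{audit days }d}\frac1{s_d}
\leq(1+\gamma^{-1}\log n)\,\frac{2K}{\Lambda}=o(1).
\end{equation}

\emph{Step 3 (the last two batches are small).} Suppose that stage~3 or~4
begins with survivors \(X\) and the pair \((Z,z)\). Number the checkpoints
from zero. Let checkpoint \(i\) be the last one on or before the morning of
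the day on which \(z\) was banished, and let \(Y\) be the set of survivors at
checkpoint \(\max(i-1,0)\). The pair \((Z,z)\) was a test at that checkpoint,
and we claim that it was not weak. For \(i=0\) this follows from (G4). For
\(i\geq1\), a weak test would have made \(z\) a suspect, and by Step~2 \(z\)
would have been banished before checkpoint \(i\). Moreover
\(|X|\geq(1-\gamma)^2|Y|-4\geq(1-3\gamma)|Y|\). Hence
\[
|X\setminus N(Z,z)|\leq|Y\setminus N(Z,z)|\leq0.498\,|Y|\leq0.499\,|X|.
\]

\emph{Step 4 (counting the survivors).} Suppose that batch \(\ell\) begins
with \(S_\ell\) survivors. Its size is at most \(\beta_\ell S_\ell\), where
\(\beta_\ell=1/g\) in a sweep with \(g\geq3\) classes left, and
\(\beta_\ell=0.499\) in stages~3 and~4. If \(A_\ell\) audit days have
interrupted it, the number of survivors is still at least
\[
(1-2\beta_\ell)S_\ell-2A_\ell
\geq(1-2\beta_\ell)\,S_\ell\,(1-1000A_\ell/S_\ell).
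\]
By~\eqref{eq:audits}, \(\sum_\ell A_\ell/S_\ell=o(1)\). On the present morning
we therefore have
\begin{equation}\label{eq:product}
s\geq\frac n2\prod_\ell(1-2\beta_\ell),
\end{equation}
where the product runs over all batches begun so far.

Now \(\prod_{h=g}^{G}(1-2/h)\geq(g-1)(g-2)/G^2\) for \(3\leq g\leq G\), and
\(n/M^2\geq\Lambda^6/4\). In stage~1, with \(g\geq3\) classes left, (G1) gives
\(j\leq gt\), so
\[
\frac sj\geq\frac{n\,(g-1)(g-2)}{2M^2gt}\geq\frac{\Lambda^6}{12t}\geq\Lambda .
\]
After stage~1 we have \(j\leq2t\). If stage~2 begins with \(j_2\) Traitors,
then \(W\) has dimension \(m-j_2\), and so has \(2^{t+j_2}\leq8^t\) cosets.
Since \(64^t\leq64\Lambda^{4.2}\), inequality~\eqref{eq:product} gives, in all
later stages,
\[
s\geq\frac n2\cdot\frac2{M^2}\cdot\frac2{64^t}\cdot(0.002)^2
\geq10^{-8}\Lambda^{1.8}\geq2t\Lambda\geq\Lambda j .\qedhere
\]
\end{proof}

\begin{theorem}[Winning without chance]\label{thm:chancefree}
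There is \(n_0\) such that, for all \(n\geq n_0\) and
\(1\leq m\leq\sqrt n\,e^{-4\sqrt{\log n}}\), some chance-free protocol wins
against every strategy of the Traitors for at least one twentieth of the sets
\(T\).
\end{theorem}

\begin{proof}
For \(m\leq2\), banish the first \(\lfloor0.49n\rfloor\) players as one batch.
At least \(0.02n\) players survive throughout, so Remark~\ref{rem:name}
applies, and the batch contains \(T\) with probability
\(0.49^m-o(1)>1/20\). For \(m\geq3\), use Sweep-and-Audit with the design of
Lemma~\ref{lemma:good}. If \(T\) is good, Lemma~\ref{lemma:survivors} shows
that the Traitors never reach parity. The game is finite, so the Faithful win.
\end{proof}

The range of Theorem~\ref{thm:chancefree} extends to \(m=n^{1/2-o(1)}\). The
exponent \(1/2\) cannot be raised, since even a randomised protocol wins with
vanishing probability when \(m/\sqrt n\to\infty\).

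\section{Discussion}\label{sec:discussion}

Both protocols can be used when the votes are public, because
Assumption~\ref{ass:team} already lets the Traitors see past votes. Knight's
deterrence result assumes that each player wants to survive, and he finds
states in which a team of Traitors gains by sacrificing a member
\cite{knight2026}. Theorem~\ref{thm:secret} needs no assumption about the
Traitors' motives. For \(m=o(\sqrt n)\) it shows that the benchmark of uniform
elimination is asymptotically attainable in his game too, without a joint
draw. Sweep-and-Audit needs still less: it only ever names a player, so it is
unaffected if the votes are cast in turn or if the Traitors settle ties.

Our results have clear limits. The estimates take effect only for extremely
large \(n\), and say nothing useful about a televised game of 20 to 25
players. The tables and designs are shown to exist by random choice, and we
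give no efficient way to construct them or to list the suspects. We assume
that the Faithful follow the protocol, including those whom it banishes, and
we have not shown that players who value their own survival would do so.

Two quantities remain undetermined. When \(m/\sqrt n\) tends to a positive
constant, we bound the Faithful's winning probability away from zero but do
not find its limit. For chance-free protocols, the best winning probability in
the range of Theorem~\ref{thm:chancefree} lies between \(1/20\) and \(1/2\),
and we do not know where it falls when \(m\) is large.

\section{Conclusion}

A secret ballot defeats Vote-Left, and random voting withstands only a very
small team of Traitors. The Faithful can nevertheless recover the performance
of uniform elimination, up to a factor tending to one in the Traitors' winning
probability, whenever \(m=o(\sqrt n)\). The outcomes of a few split votes give
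them all the shared randomness they need, even though the Traitors can bias
those outcomes.

Giving up chance has a real cost, since the Faithful can then win at most half
of the time. In large games with \(m\leq\sqrt n\,e^{-4\sqrt{\log n}}\) that
cost is bounded: they can still win one game in twenty against Traitors who
foresee every vote, because the murders needed to exploit that foresight point
to the Traitors who would benefit.

\appendix

\section{Proof of Lemma~\ref{lemma:table}}\label{app:table}

We use two standard tail bounds \cite{hoeffding1963}. A sum of \(N\)
independent indicator variables deviates from its mean by at least
\(\varepsilon N\), in a given direction, with probability at most
\(e^{-2\varepsilon^2N}\). A hypergeometric variable with mean \(\mu\) is less
than \((1-\varepsilon)\mu\) with probability at most
\(e^{-\varepsilon^2\mu/2}\).

Choose the \(2^r\) sets \(B_\omega\) independently and uniformly among the
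sets of size \(b\). Each misses a given \(U\) with probability at most
\((1-p)^{|U|}\). Hence (a) fails with probability at most
\(s^2\exp(-2p^42^r)\), which tends to zero because \(2^r\) grows faster than
every power of \(s\).

For (b), fix \(U\) of size \(u\geq s^{0.3}\). A given word has
\(|B_\omega\cap U|<(1-p)pu\) with probability at most \(e^{-p^3u/2}\). Summing
over \(U\) and over all choices of \(s\) distinct words, (b) fails with
probability at most
\[
\sum_{u\geq s^{0.3}}s^u\,2^{rs}\,e^{-sp^3u/2}.
\]
Here \(sp^3\geq s^{3/4}\) grows faster than \(\log s\), and
\(p^3u\geq s^{0.05}\) grows faster than \(r\). For large \(s\) each term is at
most \(e^{-sp^3u/4}\), so the sum tends to zero. Some table therefore
satisfies both (a) and (b).

\section{Proof that there are few suspects}\label{app:suspects}

Fix \(T\). We show that (G4) fails with probability \(o(1)\) over the marks.
Below, \(c>0\) is an absolute constant. If \(|X\cap T|=j\), a test \((Z,z)\)
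at \((X,T\setminus X)\) is determined by \(z\) and by \(Z\cap X\), which has
fewer than \(j\) members. There are therefore at most \(n^{2j}\) such tests.

For one test on the first morning, the events \(x\in N(Z,z)\) with
\(x\notin Z\) depend on disjoint families of sets, so they are independent.
By~\eqref{eq:cleared} and the first tail bound of Appendix~\ref{app:table},
the test is weak with probability at most \(e^{-cn}\). There is thus a suspect
on the first morning with probability at most \(n^{2m}e^{-cn}=o(1)\).

Now suppose that \(|X|=s\geq\Lambda j\) and that there are more than \(Kj\)
suspects at \((X,T\setminus X)\). Each test involves fewer than \(j\) members
of \(X\), so we can choose weak tests \((Z_1,z_1),\dots,(Z_K,z_K)\) one after
another such that
\begin{equation}\label{eq:fresh}
z_i\notin Z_1\cup\dots\cup Z_{i-1}\qquad(2\leq i\leq K).
\end{equation}
It suffices to bound the probability that such a sequence exists.

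Fix \(X\) and a sequence of tests satisfying~\eqref{eq:fresh}, and put
\(Y=X\setminus\bigcup_iZ_i\), so that \(|Y|\geq(1-K/\Lambda)s\). We claim that
the \(K|Y|\) events \(x\in N(Z_i,z_i)\), for \(x\in Y\) and \(i\leq K\), are
independent. By~\eqref{eq:marks}, the event for \((x,i)\) depends only on the
marks of the sets \(A\) with
\(\{x,z_i\}\subseteq A\subseteq Z_i\cup\{x\}\). Such a set determines \(x\),
which is its only member in \(Y\). It also determines \(i\): if it served two
indices \(h<i\), then \(z_i\) would lie in \(Z_h\), contrary
to~\eqref{eq:fresh}. The events depend on disjoint families of sets, as
claimed.

Each event has probability greater than \(0.503\). If all \(K\) tests are
weak, fewer than \(0.502Ks\leq0.5025K|Y|\) of the events occur, and this has
probability at most \(e^{-cKs}\). For a given \(s\), there are at most
\(n^s\) choices of \(X\), and for each of them at most
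\(n^{2jK}\leq n^s\) sequences of tests, since \(2jK\leq2Ks/\Lambda\leq s\).
The second part of (G4) therefore fails with probability at most
\[
\sum_{s\geq\Lambda}\exp\bigl(s\,(2\log n-cK)\bigr),
\]
which is \(o(1)\) because \(K\geq\log^2n\).

\end{document}
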